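# A short convergence proof for minimax optimization by a sequence of exactly solved least $p$th problems

Claude

*Autonomous unpublished manuscript*

Charalambous and Bandler (1976) gave two algorithms which minimize the maximum of $m$ functions through least $p$th problems with $p$ fixed. Their convergence theorem is proved here for both algorithms at once, from a single chain of inequalities. As in their work, the functions are continuously differentiable, their maximum is bounded below and has bounded sublevel sets, and each subproblem is minimized globally. The damping factors of the second algorithm need only have a divergent sum, whereas the original proof needs a positive lower bound on them. The same argument shows that each step of the first algorithm multiplies the error in the maximum by at most $1-m^{-1/p}$. An example shows that the condition on the damping factors cannot be dropped.

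## 1. Introduction

Several optimization methods minimize an auxiliary function that depends on an estimate, or level, of the optimal value, and then revise the level. Those closest to the present subject are due to Huard (1967), Morrison (1968), Crouzeix *et al.* (1985) and Charalambous and Bandler (1976).

The first is the method of centres, in which the level falls towards the optimal value. Boyd and El Ghaoui (1993) proved geometric convergence of a version for quasiconvex eigenvalue problems. The second method raises the level by solving least squares problems. The third lowers it in order to minimize the largest of several ratios. The last treats the general finite minimax problem and allows the level to lie on either side of the optimal value. Charalambous (1977, 1979) later developed related least $p$th methods, and Polak *et al.* (1992) proved convergence of a related barrier method.

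Charalambous and Bandler analyse their two algorithms separately, in five lemmas and six theorems. They show that the subproblem values are monotone, sum a series to show that these values tend to zero, and identify the limit of the maxima by contradiction. They then obtain the optimality conditions by differentiating the auxiliary function and passing to the limit in the multipliers.

The proof below needs none of these steps. Evaluating each subproblem at a minimax point traps its value between two multiples of the error in the level, and the updating rules then force this error to zero.

The ingredients are not new. Comparison with a true optimum is a standard device, found in the analyses of Morrison and of Crouzeix *et al.* Lemma 3.1 combines two elementary bounds of Charalambous and Bandler, and is proved here. The least-norm argument for the optimality conditions is classical (Demyanov and Malozemov 1974). The contribution is to show that these alone give the whole theorem, and I know of no earlier proof of it that is as short. I have not examined the full texts of Charalambous (1977, 1979) or Polak *et al.* (1992), and claim no priority for the rates of convergence.

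## 2. The problem

Let $f_i:\mathbb R^k\to\mathbb R$ be given for $i\in I=\{1,\dots,m\}$. The function to be minimized is

$$M_f(\boldsymbol\phi)=\max_{i\in I}f_i(\boldsymbol\phi) \tag{1}$$

### 2.1. *Assumptions*

(*a*) $M_f$ has a finite infimum $M^*$.

(*b*) Every sublevel set $\{\boldsymbol\phi\mid M_f(\boldsymbol\phi)\leqslant c\}$ is bounded.

(*c*) Every $f_i$ is continuously differentiable.

These are the assumptions of Charalambous and Bandler. They make the sublevel sets compact, so we may fix a point $\check{\boldsymbol\phi}$ with $M_f(\check{\boldsymbol\phi})=M^*$.

### 2.2. *Definitions*

Fix $1<p<\infty$ and put $\kappa=m^{1/p}$. For a real level $\xi$ write $M=M(\boldsymbol\phi,\xi)=M_f(\boldsymbol\phi)-\xi$. The least $p$th objective is

$$U(\boldsymbol\phi,\xi)=M\left[\sum_{i\in K}\left(\frac{f_i(\boldsymbol\phi)-\xi}{M}\right)^{q}\right]^{1/q} \tag{2}$$

Here $q=p$ and $K=\{i\mid f_i(\boldsymbol\phi)\geqslant\xi\}$ if $M>0$, while $q=-p$ and $K=I$ if $M<0$. If $M=0$, then $U=0$ by definition.

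For each $\xi$, the function $U(\cdot,\xi)$ attains its minimum. Indeed, it equals $(\sum_i\max(f_i-\xi,0)^p)^{1/p}$ where $M>0$ and $-(\sum_i(\xi-f_i)^{-p})^{-1/p}$ where $M<0$, so it is continuous at those points. Lemma 3.1 below gives continuity where $M=0$ and, with (*b*), boundedness of its sublevel sets.

## 3. The algorithms

### 3.1. *Algorithm* 1

Choose a real number $\xi_1$. For $r=1,2,\dots$ perform the following steps.

(1) Find a global minimizer $\boldsymbol\phi_r$ of $U(\cdot,\xi_r)$. Write $U_r=U(\boldsymbol\phi_r,\xi_r)$ and $M_r=M(\boldsymbol\phi_r,\xi_r)$.

(2) Put

$$\xi_{r+1}=\xi_r+M_r=M_f(\boldsymbol\phi_r) \tag{3}$$

### 3.2. *Algorithm* 2

Proceed in the same way, except that when $M_r\geqslant0$ rule (3) is replaced by

$$\xi_{r+1}=\xi_r+\lambda_rM_r,\qquad 0<\lambda_r<1 \tag{4}$$

The two rules agree when $M_r=0$.

### 3.3. *Comments*

Charalambous and Bandler take $\xi_1=\min[0,M_f(\boldsymbol\phi_0)]$ for a starting point $\boldsymbol\phi_0$, whereas any $\xi_1$ is allowed here. Their stopping test is omitted because the theorem concerns $r\to\infty$.

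Global minimization in step 1 is also used in their proofs (their Lemmas 3.3 and 3.5 and Theorem 3.2). Local minimization would not give convergence to $M^*$: for $m=1$ we have $U=f_1-\xi$, and the same non-global local minimizer could be returned for ever.

For Algorithm 2 they state only that $0<\lambda_r<1$, but their inequality (22) divides by $\min_r\lambda_r$ and so requires a positive lower bound. We use the weaker condition

$$\sum_{r=1}^{\infty}\lambda_r=\infty \tag{5}$$

Section 4 shows that the theorem is false if nothing beyond $0<\lambda_r<1$ is assumed.

Parts (i), (ii) and (iii) of the theorem below give their Theorems 3.1, 3.2 and 3.3 for Algorithm 1, and their Theorems 3.4, 3.5 and 3.6 for Algorithm 2.

### 3.4. *Convergence proof for both algorithms*

*Lemma* 3.1

For all $\boldsymbol\phi$ and $\xi$, with $M=M(\boldsymbol\phi,\xi)$,

$$M\leqslant U(\boldsymbol\phi,\xi)\leqslant\max(\kappa M,\ M/\kappa) \tag{6}$$

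*Proof*

The case $M=0$ is trivial. The ratios in (2) lie in $[0,1]$ when $q=p$, and in $[1,\infty)$ when $q=-p$. In both cases every term of the sum lies in $[0,1]$ and some term equals 1, so the sum lies in $[1,m]$. Hence $U/M\in[1,\kappa]$ if $M>0$, and $U/M\in[1/\kappa,1]$ if $M<0$. This is (6). ∎

*Theorem* 3.1

Assume (*a*)–(*c*). For Algorithm 1, and for Algorithm 2 under condition (5), the following hold.

(i) $U_r\to0$.

(ii) $M_f(\boldsymbol\phi_r)\to M^*$ and $\xi_r\to M^*$.

(iii) The sequence $(\boldsymbol\phi_r)$ is bounded. Each of its limit points $\boldsymbol\phi_\infty$ minimizes $M_f$, and there are multipliers $u_i$ with

$$\sum_{i\in\hat J}u_i\nabla f_i(\boldsymbol\phi_\infty)=\mathbf 0,\qquad u_i\geqslant0,\qquad\sum_{i\in\hat J}u_i=1 \tag{7}$$

where $\hat J=\{i\mid f_i(\boldsymbol\phi_\infty)=M_f(\boldsymbol\phi_\infty)\}$.

*Proof*

Put $\delta_r=M^*-\xi_r=M(\check{\boldsymbol\phi},\xi_r)$. Since $\check{\boldsymbol\phi}$ minimizes $M(\cdot,\xi_r)$ and $\boldsymbol\phi_r$ minimizes $U(\cdot,\xi_r)$, the lemma gives

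$$\delta_r\leqslant M_r\leqslant U_r\leqslant U(\check{\boldsymbol\phi},\xi_r)\leqslant\max(\kappa\delta_r,\ \delta_r/\kappa) \tag{8}$$

As $M_f(\boldsymbol\phi_r)=\xi_r+M_r$, both (i) and (ii) follow once we show that $\delta_r\to0$.

Suppose that $\delta_r\leqslant0$ for some $r$. Then (8) gives $\delta_r\leqslant M_r\leqslant\delta_r/\kappa\leqslant0$. Either algorithm therefore has $\delta_{r+1}=\delta_r-M_r$, so

$$(1-1/\kappa)\,\delta_r\leqslant\delta_{r+1}\leqslant0 \tag{9}$$

By induction (9) holds at every later step, and $\delta_r\to0$.

Suppose instead that $\delta_r>0$ for all $r$. Rule (3) would give $\delta_{r+1}=\delta_r-M_r\leqslant0$, so every step uses rule (4). By (8),

$$0<\delta_{r+1}=\delta_r-\lambda_rM_r\leqslant(1-\lambda_r)\,\delta_r \tag{10}$$

Thus $\delta_{r+1}\leqslant\delta_1\exp(-\lambda_1-\dots-\lambda_r)\to0$ by (5). This proves (i) and (ii).

By (ii) and (*b*) the iterates are bounded, and by continuity any limit point has $M_f(\boldsymbol\phi_\infty)=M^*$. Let $\mathbf v$ be the point of least Euclidean norm in the convex hull of the vectors $\mathbf g_i=\nabla f_i(\boldsymbol\phi_\infty)$, $i\in\hat J$. For each such $i$, the function $\|\mathbf v+t(\mathbf g_i-\mathbf v)\|^2$ on $0\leqslant t\leqslant1$ is least at $t=0$, so $\mathbf g_i^{\mathrm T}\mathbf v\geqslant\|\mathbf v\|^2$. If $\mathbf v\neq\mathbf 0$, a small step from $\boldsymbol\phi_\infty$ along $-\mathbf v$ takes every $f_i$ with $i\in\hat J$ below $M^*$, while the other $f_i$ stay below $M^*$ by continuity. This contradicts the definition of $M^*$. Hence $\mathbf v=\mathbf 0$, which is (7). ∎

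### 3.5. *Consequences of the proof*

*Corollary* 3.1

Assume (*a*)–(*c*). For Algorithm 1 and every $r\geqslant1$,

$$M_f(\boldsymbol\phi_{r+1})-M^*\leqslant(1-m^{-1/p})\,\bigl(M_f(\boldsymbol\phi_r)-M^*\bigr) \tag{11}$$

For Algorithm 2 with all $\lambda_r\geqslant\lambda>0$, we have $M_f(\boldsymbol\phi_r)-M^*=O(\rho^r)$, where $\rho=\max(1-\lambda,\ 1-m^{-1/p})$.

*Proof*

In Algorithm 1, $\delta_{r+1}=M^*-M_f(\boldsymbol\phi_r)\leqslant0$, so (11) is (9) at step $r+1$. In Algorithm 2, (9) or (10) gives $|\delta_r|=O(\rho^r)$, and (8) gives $0\leqslant M_f(\boldsymbol\phi_r)-M^*=M_r-\delta_r\leqslant(\kappa-1)|\delta_r|$. ∎

The argument also covers a local minimax point. Suppose that $\check{\boldsymbol\phi}$ minimizes $M_f$ only on a compact neighbourhood $D$, and that step 1 minimizes over $D$. Then (8) still holds with $M^*=M_f(\check{\boldsymbol\phi})$. The theorem and corollary follow for the problem on $D$, with (7) asserted at limit points interior to $D$.

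## 4. Example

This example shows that condition (5) cannot be omitted. Take $k=1$, $p=2$ and

$$f_1(\phi)=1+\phi,\qquad f_2(\phi)=1-2\phi \tag{12}$$

Assumptions (*a*)–(*c*) hold, with $\check\phi=0$ and $M^*=1$. The original starting rule gives $\xi_1=0$, so $\delta_1=1$. Whenever $\delta=1-\xi>0$, the objective $U$ is positive and

$$U(\phi,\xi)^2=\max(\delta+\phi,0)^2+\max(\delta-2\phi,0)^2$$

This function of $\phi$ is convex, and its derivative vanishes only at $\phi=\delta/5$. As long as $\delta_r>0$, Algorithm 2 therefore gives

$$\phi_r=\frac{\delta_r}{5},\qquad M_r=\frac{6\delta_r}{5},\qquad U_r=\frac{3\delta_r}{\sqrt5},\qquad\delta_{r+1}=\Bigl(1-\frac{6\lambda_r}{5}\Bigr)\delta_r \tag{13}$$

Choose $\lambda_r=2^{-r}$. The factors $1-6\lambda_r/5$ are positive and $\sum_r\lambda_r$ is finite, so $\delta_r$ decreases to a limit $\delta_\infty>0$. Then $U_r$ has a positive limit, and $M_f(\phi_r)\to1+\delta_\infty/5>M^*$. At the limit point $\delta_\infty/5$ only $f_1$ attains the maximum, and its derivative is 1. All three conclusions of Theorem 3.1 fail.

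## 5. Conclusions

Under assumptions (*a*)–(*c*), with subproblems minimized globally and with condition (5) for Algorithm 2, the convergence of both algorithms follows from the chain (8). A level at or above the optimal value stays on that side and approaches it geometrically. A level that always remains below closes at least the fraction $\lambda_r$ of its gap at step $r$. The proof never differentiates $U$, so it also covers steps with $M_r=0$, where $U$ may have no gradient. It does not require the iterates to converge to a single point.
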